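# Randomized Decomposition of Multistage Stochastic Programs with $(d\log(N/\varepsilon))^{O(\log\log N)}$ Bits on Every Arc

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruszczyński proved that a multistage stochastic linear program can be solved in finite time by tasks which exchange messages along the scenario tree. This paper gives a method with an explicit bound on that exchange. For a tree with $N$ nodes, bounded states of dimension $d$ and normalized convex Lipschitz node costs, it finds an $\varepsilon$-optimal policy while every arc carries at most $(d\log(N/\varepsilon))^{O(\log\log N)}$ bits, whatever the delays. For $T$ stages and bounded branching this is quasi-polynomial in $T$, $d$ and $\log(1/\varepsilon)$ together. Linear programs are covered through an exact penalty. Repeated runs, combined with real-valued messages, give an exact solution or a proof of inconsistency in finite time, almost surely. The method is randomized, and local computation and memory are not restricted.

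## 1 Introduction

This paper studies how much communication is needed to solve a multistage stochastic linear program by decomposition.

Let $\mathcal N$ be a scenario tree with $N$ nodes and $T$ levels. Node $n$ has a predecessor $\pi(n)$ and a probability $\bar p_n>0$. The problem is

$$\text{minimize }\sum_{n\in\mathcal N}\bar p_n\langle c_n,x_n\rangle\quad\text{subject to}\quad D_nx_{\pi(n)}+H_nx_n=b_n,\quad x_n\ge0,\quad n\in\mathcal N,\tag{1.1}$$

where $x_{\pi(n)}$ is given at the root. The *state* of node $n$ consists of the coordinates of $x_n$ that occur in the constraints of its successors. Let $d\ge1$ bound their number. There may be any number of other variables and constraints. Each node has a processor which holds its data and communicates only with its neighbors.

Ruszczyński [19, Theorem 1] proved that an asynchronous regularized method on this network stops in finite time, with a solution or with the conclusion that (1.1) is inconsistent. The theorem gives no bound on the traffic. Later quantitative results fall into three groups.

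The first group concerns nested cutting planes [4] and dual dynamic programming. The bounds in [12,13,21] are polynomial in $T$ but exponential in $d$. The dimension-free bounds of [3], for deterministic problems, are aimed at small $T$. Recursive use of a polynomial cutting plane method multiplies the number of calls at every level, and so is exponential in $T$. The parallel method of [5] is polylogarithmic in the problem size, with an exponent exponential in the treedepth.

The second group consists of interior point methods, whose Newton steps can be computed by message passing [11]. Every step uses every arc, and the standard bound on the number of steps grows like $\sqrt N$. The method of [7] makes the total work nearly linear but keeps this number of steps.

The third group uses a coordinator. Dong, Jiang, Lee, Padmanabhan and Ye [6] need only $O(Nd\log(Nd/\varepsilon))$ subgradients in total, and Ghadiri et al. [8] bound the bits written on a shared blackboard. In a tree of bounded degree, however, the answers of a constant fraction of all nodes must then cross a single arc.

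The main result here is that

$$\big(d\log(N/\varepsilon)\big)^{O(\log\log N)}\tag{1.2}$$

bits on **every** arc suffice, on every tree, for normalized convex Lipschitz costs on bounded states. For (1.1), bounds on the data, the solution and the multipliers also enter the logarithm. I know of no published bound on the traffic per arc that is quasi-polynomial in $d$, $\log N$ and $\log(1/\varepsilon)$ simultaneously. Even two processors need $\Omega(d\log(1/\varepsilon))$ bits [20].

The result concerns communication. Processors use random numbers and exact real arithmetic, and their computations are finite but otherwise unrestricted. The shape of the tree and the parameters in the bound are known in advance. No parallel speedup is claimed.

Section 2 reformulates the problem and explains the recursion. Section 3 constructs regularized subproblems which can be evaluated locally from little information. Section 4 describes the tasks, and section 5 proves (1.2) and exact termination.

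## 2 Outline of the method

Consider the convex problem

$$\text{minimize }\sum_{n\in\mathcal N}h_n(u_{\pi(n)},u_n),\tag{2.1}$$

where each $u_n$ has at most $d$ coordinates, all in $[-1,1]$, and node $n$ knows $h_n$. At the root the first argument is absent. Section 5 reduces (1.1) to this form. Assume $N\ge16$ and put $m=2d+1$.

First we balance the tree. Regard $h_n$ as belonging to the arc above $n$, adding a dummy arc above the root. By [1], the arcs of any tree can be merged in a binary hierarchy of height $O(\log N)$. Each of its clusters is connected and shares at most two nodes with the rest of the tree.

Let one node of each cluster simulate it, with node $n$ simulating the arc above $n$. Route messages between a cluster and its two parts inside the cluster. Each original arc then serves $O(\log N)$ arcs of the hierarchy. It therefore suffices to work with the following objects.

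A *block* is a rooted tree of processors with at most two successors per vertex. Its *terminals* are its leaves and its root. Terminal $i$ has a function $h_i$ of at most $m-1$ coordinates of a vector $u$, whose entries lie in $[-1,1]$. For each arc, at most $m-1$ coordinates occur on both sides of it. All blocks used below are parts of the hierarchy.

A terminal accesses $h_i$ only by *tests*. A test with point $z$ and *threshold* $\theta\ge0$ tells whether $h_i(z)\le\theta$.

**Definition 1** *A* block problem of precision $L$ *consists of convex functions $h_i\ge0$, which are $2^L$-Lipschitz in $\|\cdot\|_1$, starting points $\bar z_i$, and* allowances *$g_i\in[2^{-L},2^L]$ with $h_i(\bar z_i)\le g_i$. Put $G=\sum_i g_i$ and $h^*=\min_u\sum_i h_i(u)$. The start is* consistent *if the $\bar z_i$ are parts of one vector.*

**Definition 2** *A* solver *receives a block problem and weights $w_e\ge0$ on the arcs, with $\sum_e w_e\le1$. It has* load *$X(L)$ and* price *$\Lambda(L)$ if the following hold with probability at least $1-2^{-L}$.*

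(S1) *It either reports correctly that $h^*>G$, or gives the terminals their parts of a point $u$ and numbers $\hat h_i\ge h_i(u)$ with $\sum_i\hat h_i\le h^*+2^{-L}$.*

(S2) *$\sum_e w_e\,\mathrm{bits}(e)\le X$. Moreover, $\mathrm{tests}(i)\le X$ for every terminal and $\mathrm{bits}(e)\le X^2$ for every arc.*

(S3) *The sum of $g_i+\theta$ over all tests is at most $\Lambda G$.*

*The solver is* frugal *if $\Lambda(L)=(mL)^{c_1}$ and each threshold, given the tested point and the past, is uniformly distributed on an interval of length $2^{-c_1L}$.*

The absolute constant $c_1$ is fixed in Lemma 9. Throughout, $L\ge L_0=C_0\log^2(mN)$, where the constant $C_0$ is chosen last, and "poly" means $(mL)^{O(1)}$.

Numbers are rounded to $O(L)$ binary digits before transmission. All functions involved are $2^{O(L)}$-Lipschitz, and each call requests more precision than its caller needs. This absorbs the rounding errors, which are omitted from the formulas.

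The recursion alternates two tasks.

*SPLIT* cuts a block at half its height. It solves the upper part, and answers each test on the cut by solving a lower part. This roughly squares the price, so repeating it alone would give an exponential bound.

*FOLLOW* restores the price to $(mL)^{c_1}$. It follows a regularization path in $O(L/\delta)$ steps, each solved by *SPLIT*. The allowances in one step have order $\delta^2$, so their total has order $\delta$. Tests with small thresholds are answered from stored information. The others are paid for by choosing $\delta$ small.

Together the two tasks double the height and multiply the load by poly. Only $O(\log\log N)$ doublings are needed.

**Example 1.** For a deterministic problem $N=T$. The bound (1.2) becomes $(d\log(T/\varepsilon))^{O(\log\log T)}$.

**Example 2.** With bounded branching $\log N=O(T)$. The bound becomes $(dT\log(1/\varepsilon))^{O(\log T)}$, although there may be exponentially many scenarios.

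The fact that few components move far in a short path-following step underlies the lazy updates of [7] and its predecessors. Universal barriers are combined with oracles in [6]. The nets of section 3 are modeled on the Gumbel process [17], and the loads are balanced by multiplicative weights [2]. The new elements are the pricing of tests by their thresholds, the regularizer of section 3, and the recursion which they permit.

## 3 Regularized subproblems

Fix a terminal and omit its index. Let $Q$ be the cube on which $h$ is defined, and put

$$K=\{y=(\zeta,v):\ \zeta\in Q,\ v\ge h(\zeta)+g\}.$$

Write $v(y)$ for the last coordinate. Moving $\bar z$ slightly toward the origin gives a known point $y^\circ$ with $v(y^\circ)=5g$, which is the center of a ball of radius $2^{-O(L)}$ in $K\cap\{v\le10g\}$.

To decide membership in $K$, reject if $\zeta\notin Q$ or $v<g$. Otherwise test $\zeta$ with threshold $v-g$ plus a fresh uniform number from $[0,2^{-c_1L}]$. This is a *weak* membership oracle: it can err only within distance $2^{-c_1L}$ of the boundary. All tests in this section have this form. The constants of this section do not depend on $c_1$, provided that $c_1$ is large enough.

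An operation *costs $V$* if it uses poly tests, with thresholds at most $\mathrm{poly}\cdot V$, and fails with probability at most $2^{-5L}$.

We use four known results. In the first two, a convex body of dimension $O(m)$ lies between known concentric balls of radii $2^{-O(L)}$ and $2^{O(L)}$. Any failure probability $2^{-O(L)}$ may be prescribed.

**(F1)** A linear function can be minimized over the body, to any accuracy $2^{-O(L)}$ in value and feasibility, by poly calls to a weak membership oracle of tolerance $2^{-O(L)}$ [14].

**(F2)** With $\mathrm{poly}\cdot\eta^{-O(1)}$ such calls, where $\eta\ge1/\mathrm{poly}$, one can approximate the body by an ellipsoid within a factor poly, and its volume within a factor $e^{\pm\eta}$ [10].

This tolerance suffices for the following reason. The ellipsoid is obtained from (F1) by replacing vertices of an inscribed simplex while its volume can be doubled. After this rounding, the ball walk of the volume estimator queries points uniformly distributed in balls of radius $1/\mathrm{poly}$. Such points fall in the uncertain boundary layer with negligible probability.

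**(F3)** The universal barrier $\phi(y)=\log\operatorname{vol}(K-y)^\circ$, where the circle denotes the polar, is $m$-self-concordant [15]. Put $\|\xi\|_y^2=\nabla^2\phi(y)[\xi,\xi]$. Then, by [18, Chapter 4],

$$|\langle\nabla\phi(y),\xi\rangle|\le\sqrt m\,\|\xi\|_y,\qquad\langle\nabla\phi(y),y'-y\rangle\le m\quad(y'\in K),$$

$$\langle\nabla\phi(y+\xi)-\nabla\phi(y),\xi\rangle\ge\frac{\|\xi\|_y^2}{1+\|\xi\|_y}.$$

If $\|\xi\|_y\le1$, then $y+\xi\in K$. If $y\pm\xi\in K$, then $\|\xi\|_y\le3m$. Over a step with $\|\xi\|_y\le1/2$ the Hessian changes by a factor $1\pm O(\|\xi\|_y)$.

**(F4)** For each integer $t\ge0$, a box of dimension at most $m$ contains a finite set $Y_t$ with two properties. Every ellipsoid occupying at least a fraction $e^{-t}$ of the box meets $Y_t$. Every ellipsoid occupying at most a fraction $e^{1-t}$ contains $O(m^2(t+1))$ points of $Y_t$. Indeed, ellipsoids have VC dimension $O(m^2)$, so they have a relative $(e^{-t},1/2)$-approximation of size $O(m^2(t+1)e^t)$ [9,16].

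The regularizer is a barrier whose weight is the coordinate $v$ itself:

$$R(y)=v\,\big(\phi(y)+2m\log v+4mL\big),\qquad|\xi|_y^2=\nabla^2R(y)[\xi,\xi]/v(y).$$

**Lemma 1** *On the interior of $K$ we have $R\ge2v$ and*

$$\tfrac12\|\xi\|_y^2\le|\xi|_y^2\le5m\|\xi\|_y^2,\qquad|v(y')-v(y)|\le2v(y)|y'-y|_y.\tag{3.1}$$

*If $s=|y'-y|_y\le1/4$, then $\nabla^2R(y')=(1\pm O(ms))\nabla^2R(y)$.*

*Proof.* The polar of $K-y$ contains $-e_v/v$ and the vectors $\pm e_j/2$ for the coordinates of $\zeta$. Its volume is thus at least $1/(m!\,v)$. Since $v\ge2^{-L}$, this gives $R\ge2v$.

As $v>0$ on $K$, (F3) gives $|\xi_v|\le v\|\xi\|_y$. Furthermore,

$$|\xi|_y^2=\|\xi\|_y^2+2(\xi_v/v)\langle\nabla\phi(y),\xi\rangle+2m(\xi_v/v)^2.$$

The middle term is at most $\frac12\|\xi\|_y^2+2m(\xi_v/v)^2$ in absolute value, and also at most $2\sqrt m\|\xi\|_y^2$. This proves (3.1).

Between $y$ and $y'$, both $v$ and $\nabla^2\phi$ change by a factor $1\pm O(s)$, and $\langle\nabla\phi,\xi\rangle$ changes by $O(s)\|\xi\|_y$. The last assertion follows. ∎

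For a trial point $z$ define

$$A(z,y)=v+2^{4L}\|z-\zeta\|_2^2.$$

**Lemma 2** *Let $z\in Q$, $0<\beta\le2^{7L}$ and $10g\le V\le\infty$. The minimizer of $R+\beta A(z,\cdot)$ subject to $v\le V$ has $v\le2^{O(L)}$ and lies at distance at least $2^{-O(L)}$ from the boundary of $K$.*

*Proof.* The minimizer $y$ exists because $R$ tends to infinity at the boundary and as $v\to\infty$. Comparison with $y^\circ$ gives $2v(y)\le R(y)\le2^{O(L)}$.

Put $\lambda=\|y^\circ-y\|_y$. Suppose $\lambda>4m+1$ and let $\xi=(y^\circ-y)/\lambda$. By (F3),

$$\langle\nabla\phi(y),\xi\rangle\le\langle\nabla\phi(y+\xi),\xi\rangle-\frac12\le\frac m{\lambda-1}-\frac12\le-\frac14.$$

Since $\|\xi\|_2\le2^{O(L)}/\lambda$, the derivative of the objective in the feasible direction $\xi$ is at most $-g/4+2^{O(L)}/\lambda$. Hence $\lambda\le2^{O(L)}$ in all cases.

The point $y-(y^\circ-y)/(\lambda+1)$ belongs to $K$. So $y$ is a convex combination of that point and $y^\circ$, with weight $1/(\lambda+2)$ on $y^\circ$. The ball around $y^\circ$ gives the required ball around $y$. ∎

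For small $\sigma>0$ put

$$K^\sigma=\big(y^\circ+(1-\sigma)(K-y^\circ)\big)\cap\{v\le1/\sigma\}.$$

Fix $\sigma=2^{-O(L)}\le2^{-4L}$ so that $K^\sigma$ contains every $y'$ with $|y'-y|_y\le1/4$, for every minimizer $y$ in Lemma 2. Call the points of $K^{\sigma/2}$ *tame*. Call $a$ *admissible* if $|a-y|_y\le1/4$ for some tame $y$.

Admissible points are at distance at least $2^{-O(L)}$ from the boundary. At such points, therefore,

$$R(a)\le\mathrm{poly}\cdot v(a),\qquad|\langle\nabla R(a),\xi\rangle|\le\mathrm{poly}\cdot v(a)|\xi|_a,\qquad|\xi|_a\le2^{O(L)}\|\xi\|_2.\tag{3.2}$$

Let $T_a$ be the Taylor polynomial of $R$ with its curvature halved:

$$T_a(y)=R(a)+\langle\nabla R(a),y-a\rangle+\tfrac14v(a)|y-a|_a^2.$$

**Lemma 3** *Let $a$ be admissible and $\eta=1/\mathrm{poly}$. At cost $v(a)$ one can compute a quadratic $q_a$ with $|q_a-T_a|\le\eta v(a)$ on $\{|y-a|_a\le1\}$.*

*Proof.* Let $K'=K\cap\{v\le(1+1/\gamma)v(a)\}$, where $\gamma=1/\mathrm{poly}$ is small. The polar $P=(K-a)^\circ$ contains $0$ and $p=-e_v/v(a)$. Consequently,

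$$P\subseteq P':=(K'-a)^\circ=\operatorname{conv}(P,-\gamma p)\subseteq p+(1+\gamma)(P-p).$$

The logarithms of their volumes differ by at most $m\gamma$.

Applying (F1) to $K'$ gives a weak membership oracle for $P'$ which uses only thresholds $O(v(a)/\gamma)$. By (F2) we can thus estimate $R(a)$ within $v(a)/\mathrm{poly}$, for any prescribed polynomial. The same applies at points near $a$.

The ellipsoid in (F2) determines $\max_{p'\in P'}|\langle p',\xi\rangle|$ within a factor poly. This function is the gauge of $(K-a)\cap(a-K)$. By (F3), we therefore know a basis in which $|\cdot|_a$ is Euclidean up to a factor poly.

Take finite differences in this basis, with step $s$ and errors $s^3v(a)$ in the values. By Lemma 1 they give the gradient and Hessian of $R$ within $\mathrm{poly}\cdot s\,v(a)$. A sufficiently small $s=1/\mathrm{poly}$ completes the proof. ∎

These estimates alone are not sufficient. The recursion needs a *fixed* convex function which can be evaluated *exactly*. We now build one from them.

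Take the sets $Y_t$ of (F4) in the box $Q\times[0,4/\sigma]$. By (3.2) there is an integer $3\le\tau=O(mL)$ such that, for tame $y$, the ellipsoid $\{|\cdot-y|_y\le2^{-L}\}$ occupies at least a fraction $e^{-\tau}$ of the box. With a large constant $C$, put

$$r=\frac1{Cm\tau},\qquad\kappa=\frac{r^2}{40\tau}.$$

Associate an independent run of Lemma 3, with $\eta=\kappa/20$, with each admissible $a\in Y_0\cup\dots\cup Y_\tau$. Let $q_a$ be its output if the run succeeds, and let $q_a=T_a$ otherwise. The terminal performs a run only when it is first needed, and then stores the output. Performing an unsuccessful run counts as a failure of the method.

For admissible $a\in Y_t$, $t\le\tau$, the *piece* $(a,t)$ is the function $q_a(y)-\kappa t\,v(y)$ on $\{|y-a|_a\le r\}$. Define

$$\hat R(y)=\max\Big\{R(y)-\frac{r^2}{20}v(y),\ \text{all pieces defined at }y\Big\}.$$

By Lemma 1, Taylor errors within radius $r$ are $O(mr^3)v$. This is at most $\kappa v/16$ when $C$ is large. Thus, on the domain of a piece,

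$$\frac{R(y)-q_a(y)+\kappa t\,v(y)}{v(y)}=\tfrac14|y-a|_y^2+\kappa t\pm\frac\kappa8.\tag{3.3}$$

**Lemma 4** *The function $\hat R$ is strictly convex, and $\hat R\ge v$. There is $\Gamma=\mathrm{poly}$, $\Gamma\ge2$, such that for every tame $y$:*

(i) *$\hat R(y)\le\Gamma v(y)$;*

(ii) *on $\{|\cdot-y|_y\le r\}$, the function $\hat R$ is $\Gamma v(y)$-Lipschitz in $|\cdot|_y$, and $\hat R-\frac18v(y)|\cdot-y|_y^2$ is convex.*

*If $R$ is replaced by $\hat R$ in Lemma 2, the minimizer belongs to $K^\sigma$.*

*Proof.* Near the boundary of the domain of a piece, (3.3) exceeds $r^2/5$, so the piece is inactive there. Hence $\hat R$ is locally a maximum of finitely many smooth functions. By Lemmas 1 and 3, each has Hessian at least $\nabla^2R/3$. Also, by (3.3),

$$R-r^2v/20\le\hat R\le R+\kappa v.$$

Together with (3.2), these facts give all assertions but the last.

Let $y$ be the minimizer in Lemma 2. At feasible points with $|y'-y|_y=r$, its objective exceeds the minimum by at least $r^2v(y)/4$. This is more than the replacement of $R$ by $\hat R$ can offset. By convexity, the new minimizer is within distance $r$ of $y$. ∎

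A *patch at $y$* is an explicit formula for $\hat R$ on $\{|\cdot-y|_y\le\kappa\}$, together with an approximation of $|\cdot|_y$ within one percent.

**Lemma 5** (i) *A patch at a tame point $y$ costs $v(y)$.*

(ii) *For $z$, $\beta$ and finite $V$ as in Lemma 2, the exact minimizer and minimum of $\hat R+\beta A(z,\cdot)$ subject to $v\le V$ can be found at cost $V$.*

*Proof.* (i) For $a\in Y_t$, $t\le\tau$, put $\Delta(a,t)=\frac14|a-y|_y^2+\kappa t$. Let $\Delta^*$ be the least of these numbers. The choice of $\tau$ gives $\Delta^*\le\kappa(\tau+1)$.

Every pair with $\Delta\le\Delta^*+\kappa$ has $|a-y|_y<r/2$. It is therefore a piece defined on the whole patch. At any point of the patch, the left side of (3.3) equals $\Delta(a,t)\pm\kappa/4$. Since $\kappa(\tau+2)<r^2/20$, the first term in the definition of $\hat R$ is inactive there. Only pieces with $\Delta\le\Delta^*+\kappa/2$ can be active.

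A separate run of Lemma 3 at $y$ gives $|\cdot|_y^2$ within a factor $1\pm\kappa$. This suffices to list all those pieces, while listing only pairs with $\Delta\le\Delta^*+\kappa$.

It remains to count the listed pairs. The ellipsoid

$$E_t=\{a:\ \tfrac14|a-y|_y^2\le\Delta^*-\kappa t\}$$

has no point of $Y_t$ in its interior. It therefore occupies at most a fraction $e^{-t}$ of the box. For $t\ge1$, the listed points of $Y_t$ lie in $E_{t-1}$, so by (F4) there are $O(m^2(t+1))$ of them. The set $Y_0$ has $O(m^2)$ points. Hence only $O(m^2\tau^2)$ runs of Lemma 3 are needed, each at a point with $v(a)\le2v(y)$.

(ii) Part (i) evaluates $\hat R$ in a $2^{-O(L)}$-neighborhood of $K^\sigma$, where $\hat R$ is $2^{O(L)}$-Lipschitz. Apply (F1) to a truncated epigraph of the objective over $K^\sigma\cap\{v\le V\}$. By Lemma 4, this set contains the minimizer. By strong convexity, accuracy $2^{-O(L)}$ locates it within local distance $\kappa/4$. One further patch then determines it exactly. ∎

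The *regularized subproblem* is

$$F^\beta(z)=\min_y e^\beta(z,y),\qquad e^\beta(z,y)=\hat R(y)+\beta A(z,y).\tag{3.4}$$

Denote its minimizer by $y^\beta(z)=(\zeta,v)$. The function $F^\beta$ is a Moreau envelope. It is convex on the whole space, and its gradient $2^{4L+1}\beta(z-\zeta)$ is Lipschitz with constant $2^{4L+1}\beta$.

The next lemma shows that a relative change $\delta$ in $\beta$ creates a gap of only order $\delta^2$.

**Lemma 6** *Let $0<\delta\le r/(16\Gamma)$ and $\beta'=(1+\delta)\beta\le2^{7L}$. For $z_0\in Q$ put $y_0=y^\beta(z_0)$, $v_0=v(y_0)$, $p=\nabla F^\beta(z_0)$, and*

$$f(z)=F^{\beta'}(z)-(1+\delta)\langle p,z-z_0\rangle-e^{\beta'}(z_0,y_0)+4\delta^2\Gamma^2v_0.\tag{3.5}$$

*Then $f(z_0)\le4\delta^2\Gamma^2v_0$. Moreover, with $s=|y^{\beta'}(z)-y_0|_{y_0}$,*

$$f(z)\ge v_0\,s\min(s,r)/16.\tag{3.6}$$

*Proof.* The first inequality follows by taking $y=y_0$ in (3.4).

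The function

$$B(z,y)=e^\beta(z,y)-\langle p,z-z_0\rangle-e^\beta(z_0,y_0)$$

attains its minimum, zero, at $(z_0,y_0)$. By Lemma 4, $B\ge v_0s^2/8$ whenever $s=|y-y_0|_{y_0}\le r$. Now consider the convex function

$$B'(z,y)=e^{\beta'}(z,y)-(1+\delta)\langle p,z-z_0\rangle-e^{\beta'}(z_0,y_0)=(1+\delta)B(z,y)-\delta\big(\hat R(y)-\hat R(y_0)\big).$$

For $s\le r$,

$$B'\ge v_0(s^2/8-\delta\Gamma s)\ge v_0(s^2/16-4\delta^2\Gamma^2).$$

At $s=r$ the first bound gives $B'\ge v_0r^2/16$. Since $B'(z_0,y_0)=0$, convexity gives $B'\ge v_0sr/16$ for $s\ge r$. Setting $y=y^{\beta'}(z)$ proves (3.6). ∎

This yields an **answering rule** for tests of $f$, or of $f$ plus a known nonnegative function. Suppose that the terminal stores a patch whose center is within distance $\kappa/3$ of $y_0$. Let the threshold be $\theta$.

- *Small test: $\theta\le v_0\kappa^2/100$.* By (3.6), the answer can be "yes" only if $s\le0.4\kappa$. The terminal minimizes over a known ellipsoid which lies in the stored patch and has this ball in its interior. An interior minimizer is $y^{\beta'}(z)$ and gives the answer. Otherwise the answer is "no". No test of $h$ is made.
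- *Large test: $\theta>v_0\kappa^2/100$.* By (3.6) and (3.1), the answer can be "yes" only if $v(y^{\beta'}(z))<V$, for a known $V=\mathrm{poly}\cdot\theta\ge10g$. The terminal applies Lemma 5(ii). If the constraint $v\le V$ is active, the answer is "no". Otherwise it has found $y^{\beta'}(z)$. This costs $\theta$.

In both cases the answer is exact, and a "yes" also supplies $y^{\beta'}(z)$.

## 4 Tasks

A *sweep* is one pass up a block and one pass down, with $O(mL)$ bits per arc. It can add numbers held by the terminals. It can also add their slopes coordinate by coordinate, because at most $m-1$ coordinates cross an arc.

Each processor waits for the messages required by its next action. The computation therefore does not depend on the delays, as long as they are finite.

***SPLIT***

This task receives a problem with a consistent start on a block of height at most $2H$. It uses a frugal solver $\mathcal P$ for height at most $H$.

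Each non-leaf vertex $c$ at depth $H$ is the root of a *lower block*. Its *boundary* consists of the coordinates which occur both at its leaves and at other terminals. For boundary values $z$, let $h_c(z)$ be the minimum of the sum of its leaf functions over its other coordinates. Let $W_c$ be the total weight of its arcs, and put

$$g_c=GW_c+\sum_{i\text{ leaf of }c}g_i.$$

*Step 1.* Run $\mathcal P$ on the upper block with precision $3L$ and the given arc weights. Each $c$ is now a terminal, with function $h_c$, allowance $g_c$ and the inherited starting point. Answer a test $(z,\theta)$ at $c$ by $LOWER(c,z,\theta)$.

*Step 2.* For each $c$, call $LOWER(c,z,\hat h_c)$ at the returned point $z$. In the resulting solution, replace the boundary values $z'$ by $z$, and add $2^L\|z'-z\|_1$ to the number returned at each leaf. Return the combined solution.

***LOWER***$(c,z,\theta)$

Let $X$ be the load of $\mathcal P$ at precision $C_1L$, where $C_1$ is a large constant. The counts below refer to all earlier calls at $c$ within the current run of *SPLIT*.

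*Step 1.* By a sweep, form probability vectors $\omega$ on the leaves and $\omega'$ on the arcs of the lower block, with

$$\omega_i\propto\exp(\mathrm{tests}(i)/X),\qquad\omega'_e\propto\exp(\mathrm{bits}(e)/X^2).$$

*Step 2.* Put $\bar\theta=g_c+\theta$. Give leaf $i$ the allowance $g_i+\bar\theta\omega_i$. Give the root the function $N2^L\|\cdot-z\|_1$, the starting point $z$ and the allowance $\bar\theta$.

*Step 3.* Run $\mathcal P$ with precision $C_1L$ and arc weights $\frac12(w_e/W_c+\omega'_e)$, reading $0/0$ as $0$. Answer "yes" if it returns numbers whose sum is at most $\theta$, and "no" otherwise.

***FOLLOW***

This task accepts any start. It uses a solver $\mathcal S$ for consistent starts on the same block. The step $\delta=1/\mathrm{poly}$ is chosen in Lemma 9. Write $z_i$ for the part of $u$ belonging to terminal $i$, and $y_i=(\zeta_i,v_i)=y_i^\beta(z_i)$.

*Step 0.* Set $\beta=2^{-8L}$ and $u=0$. Each terminal finds $y_i$ by Lemma 5(ii) with $V=10\Gamma g_i$, and stores a patch at $y_i$.

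*Step 1.* If $\sum_i v_i>5\Gamma G$, report $h^*>G$ and stop. Otherwise, if $\beta\ge2^{6L}$, stop and return $u$ with

$$\hat h_i=v_i-g_i+2^L\|z_i-\zeta_i\|_1.$$

*Step 2.* By a sweep, compute the gradient $\chi$ of $\sum_iF_i^\beta$ at $u$. Each terminal forms $f_i$ by (3.5). For each coordinate $j$, one designated terminal containing $j$ adds to $f_i$ the nonnegative function

$$u'\mapsto(1+\delta)(\chi_ju'_j+|\chi_j|).$$

Call the resulting functions $f_i^+$.

*Step 3.* Run $\mathcal S$ on the $f_i^+$, with start $u$, allowances $5\delta^2\Gamma^2v_i$, the given arc weights, and precision $C_2L$ for a large constant $C_2$. Answer its tests by the rule of section 3.

*Step 4.* Replace $u$ by the returned point and $\beta$ by $(1+\delta)\beta$. Each terminal finds its new $y_i$ by the answering rule, using its returned number as the threshold. If the estimated distance of $y_i$ from the center of the stored patch exceeds $\kappa/4$, it stores a new patch at $y_i$. Go to Step 1.

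## 5 Convergence

We begin with the usual estimate for multiplicative weights.

**Lemma 7** *Suppose that $k$ counters start at zero and receive increments in $[0,Z]$ in each of $q$ rounds. In each round let the mean increment be at most $\mu$, under weights proportional to $\exp(\text{counter}/Z)$. Then every counter ends at most at $Z\log k+2q\mu$.*

*Proof.* Since $e^s\le1+2s$ on $[0,1]$, each round multiplies the sum of the exponentials by at most $1+2\mu/Z$. ∎

**Lemma 8** *Let $\mathcal P$ be frugal, with a nondecreasing load satisfying $mL\le X=X(C_1L)\le2^L$. Then SPLIT is a solver for consistent starts, with price poly and load $\mathrm{poly}\cdot X$.*

*Proof.* Let $\Lambda$ be the price of $\mathcal P$ at precision $C_1L$.

*Correctness.* The functions $h_c$ are convex, nonnegative and $N2^L$-Lipschitz. The upper problem has optimal value $h^*\le G$ and total allowance between $G$ and $2G$.

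The penalty in *LOWER* is exact, so its problem has optimal value $h_c(z)$. Its total allowance lies between $\bar\theta$ and $3\bar\theta$. A successful call therefore answers correctly unless

$$h_c(z)\le\theta<h_c(z)+2^{-C_1L}.$$

By frugality, this event has conditional probability at most $2^{(3c_1-C_1)L}$.

Couple the upper run with one which receives exact answers. A successful exact run leads to at most $N(X+1)$ calls. For large $C_1$, with probability at least $1-2^{-L}$, all calls succeed and the two runs agree. We work on this event.

In Step 2 each call returns a point, because $h_c(z)\le\hat h_c$. The amounts added at the leaves sum to at most the penalty at the root. The total error is thus at most $2^{-3L}+N2^{-C_1L}$, which proves (S1).

*Price.* Tests in the upper run contribute at most $2\Lambda G$ to (S3). The sum of $\bar\theta$ over all calls of *LOWER* is at most $2\Lambda G+4G$, and each call contributes at most $3\Lambda\bar\theta$. The price is $O(\Lambda^2)$.

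*Weighted traffic.* Let $q_c\le X+1$ be the number of calls at $c$. Since $g_c\ge GW_c$, (S3) for the upper run gives $\sum_cW_cq_c\le2\Lambda+1$. One call has $w$-weighted traffic $O(W_cX)$. The total, including the upper block, is $O(\Lambda X)$.

*Individual counts.* The allowance of leaf $i$ in a call is at least $\bar\theta\omega_i$. Hence in each call

$$\sum_i\omega_i\,\mathrm{tests}(i)\le3\Lambda,\qquad\sum_e\omega'_e\,\mathrm{bits}(e)\le2X.$$

By Lemma 7, over all calls a leaf makes $O(X\log N+\Lambda X)$ tests, and an arc carries $O(X^2\log N)$ bits. The additional sweeps contribute $O(mLX)$ bits per arc. The upper block satisfies the required bounds directly. This proves (S2). ∎

**Lemma 9** *There is an absolute constant $c_1$ with the following property. Let $\mathcal S$ be a solver for consistent starts. At precision $C_2L$, let it have price $\Lambda'=\mathrm{poly}$ and load $1\le X\le2^L$. Then, for a suitable $\delta=1/\mathrm{poly}$, FOLLOW is a frugal solver with load $\mathrm{poly}\cdot X$. The constant $c_1$ does not depend on $\Lambda'$.*

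*Proof.* We shall have $2^{-L}\le\delta\le r/(16\Gamma)$. There are $O(L/\delta)$ iterations. Assume for now that all operations and all calls of $\mathcal S$ succeed. Step 0 finds the unconstrained minimizer, since comparison with $y_i^\circ$ gives $v_i\le6\Gamma g_i$.

*The calls are valid.* Put $F^\beta=\sum_iF_i^\beta$ and $\chi=\nabla F^\beta(u)$. We claim that at Step 1

$$F^\beta(u)-\min F^\beta\le\sum_j(\chi_ju_j+|\chi_j|)\le2^{-3L},\tag{5.1}$$

where the minimum is over the cube. The first inequality is convexity. The second holds initially because $\beta=2^{-8L}$.

Suppose that (5.1) holds. By Lemma 6 and $2^{-3L}\le\delta^2v_i$, the functions $f_i^+$ are nonnegative and satisfy $f_i^+(z_i)\le5\delta^2\Gamma^2v_i$. They are convex and $2^{O(L)}$-Lipschitz, so Step 3 poses a block problem with a consistent start.

Their sum is $F^{(1+\delta)\beta}$ plus a constant. The returned point therefore minimizes that function within $2^{-C_2L}$. Its gradient is $2^{O(L)}$-Lipschitz. Considering a step toward the minimizer of its linearization bounds the new middle term of (5.1) by $2^{O(L)}2^{-C_2L/2}$. For large $C_2$ this proves the claim.

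*The output is correct.* Let $u^*$ be optimal for the block problem, with parts $z_i^*$, and put

$$y_i^*=(1-2^{-4L})\big(z_i^*,\,h_i(z_i^*)+g_i\big)+2^{-4L}y_i^\circ.$$

These points are tame, and $\sum_iA(z_i^*,y_i^*)\le h^*+G+2^{-2L}$. By Lemma 4 and (5.1),

$$\sum_iv_i+\beta\sum_iA(z_i,y_i)\le(\Gamma+\beta)(h^*+G+2^{-2L})+2^{-3L}.\tag{5.2}$$

If $h^*\le G$, this gives $\sum_iv_i\le4\Gamma G$. A report in Step 1 is thus correct.

The returned numbers satisfy

$$h_i(z_i)\le\hat h_i\le A(z_i,y_i)-g_i+2^{-2L}/4.$$

Divide (5.2) by $\beta\ge2^{6L}$ and use $\Gamma(h^*+G+1)\le2^{4L}$. This gives $\sum_i\hat h_i\le h^*+2^{-L}$, which is (S1).

*The price is restored.* In each call of $\mathcal S$ the total allowance is

$$G'\le25\delta^2\Gamma^3G.$$

The thresholds of its tests sum to at most $\Lambda'G'$, and its returned numbers sum to at most $2G'$. Small tests contribute nothing to (S3). A large test contributes at most $\mathrm{poly}\cdot\theta$, since $g_i\le v_i\le100\theta/\kappa^2$. Over all iterations the large tests contribute at most

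$$\mathrm{poly}\cdot(\Lambda'+2)\,\delta G.\tag{5.3}$$

Next consider the renewal of patches. Let $s_i$ be the distance moved by $y_i$ in one iteration, in the norm of its old position, and let $v_i$ be its old height. By (3.6), $\sum_iv_is_i\min(s_i,r)\le32G'$. Since $s\le\delta+s\min(s,r)/\delta$,

$$\sum_iv_is_i\le5\delta\Gamma G+32G'/\delta\le\mathrm{poly}\cdot\delta G.\tag{5.4}$$

Suppose that a patch at $y$ is replaced by one at $y'$. Then $|y'-y|_y\ge\kappa/5$, while all intermediate iterates are within $\kappa/3$ of $y$. Their heights and norms are close to those at $y$. By (3.1) and the triangle inequality,

$$v(y')\le\frac7\kappa\,v(y)|y'-y|_y\le\frac{14}\kappa\sum v_is_i,$$

where the sum runs over the iterations of this terminal between the two patches. By (5.4) and Lemma 5(i), all renewals together contribute at most $\mathrm{poly}\cdot G$. So does Step 0.

The polynomial in this last bound, and the one in (5.3), come from section 3. They do not depend on $\delta$ or $\Lambda'$. Choose

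$$\delta=\min\Big\{\frac r{16\Gamma},\ \frac1{\Lambda'+2}\Big\}.$$

The price is then bounded by a fixed polynomial. Choose $c_1$ to cover this polynomial and the tolerances of section 3. The thresholds have the required distribution by construction.

*Load.* There are poly calls of $\mathcal S$ and poly sweeps. Each test made by $\mathcal S$, and each renewal, causes at most poly tests at the same terminal. Hence (S2) holds with $\mathrm{poly}\cdot X$.

*Probability.* Imagine that all runs defining the $\hat R_i$ are drawn in advance. Conditional on them and on the earlier iterations, the $f_i^+$ are fixed functions, and $\mathcal S$ uses fresh random numbers. With exact answers, each call fails with probability at most $2^{-C_2L}$.

The actual execution agrees with this ideal one until an operation of section 3 fails. A run which has not yet been performed is independent of the actual past. So each operation fails with conditional probability at most $2^{-5L}$. A successful ideal execution needs at most $2^{3L}$ operations. The total failure probability is below $2^{-L}$. ∎

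We can now prove the main result.

**Theorem 1** *Let the functions $h_n$ in (2.1) be convex and $1$-Lipschitz in $\|\cdot\|_1$. Let $N\ge16$ and $0<\varepsilon\le1/2$. There is a randomized method, with unrestricted local computation, which with probability at least $1-\varepsilon$ gives every node its part of an $\varepsilon$-optimal solution. For arbitrary finite delays, every arc carries at most*

$$\big(d\log(N/\varepsilon)\big)^{O(\log\log N)}$$

*bits. The same bound holds for the number of evaluations of each $h_n$.*

*Proof.* A block of height one has at most three terminals. Given a consistent start, its root can apply (F1) to minimize $\sum_iv_i$ over

$$\{(u,(v_i)):\ \|u\|_\infty\le1,\ h_i(u)\le v_i\le3G\}.$$

The start provides the required inner ball. This is a solver with price and load poly. Lemma 9 turns it into a frugal solver for height one.

Lemmas 8 and 9 turn a frugal solver for height $2^j$, with load $X_j$, into one for height $2^{j+1}$, with

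$$X_{j+1}(L)\le(mL)^{c_2}X_j(C_3L).$$

Here $c_2$ and $C_3$ are absolute constants, because the price is restored at every level. We may therefore take

$$X_j(L)=(mLC_3^j)^{c_2(j+1)}.$$

Only $j=O(\log\log N)$ is needed. For such $j$ and large $C_0$, the conditions $X\le2^L$ and $\delta\ge2^{-L}$ in the two lemmas hold for every $L\ge L_0$.

Apply the last solver to the hierarchy of section 2, with $L=\lceil L_0+\log_2(1/\varepsilon)\rceil$. Use the leaf functions $h_n-h_n(0)+2d$, the zero function at the root, the start $0$ and the allowances $4d$. Then $h^*\le G$, so a successful run returns a point. A run is aborted if it is about to exceed its bounds.

Each test requires one evaluation, and each arc of the hierarchy carries at most $X_j(L)^2$ bits. Routing and addressing add a factor $O(\log^2N)$. Since $C_3^j=(\log N)^{O(1)}$, the bound follows. ∎

Finally we return to linear programs. Let $\alpha\ge1$ bound the absolute entries of the $c_n$ and the $1$-norms of the columns of the $D_n$ and $H_n$. Define the expected violation

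$$\operatorname{viol}(x)=\sum_n\bar p_n\|D_nx_{\pi(n)}+H_nx_n-b_n\|_1.$$

**Theorem 2** (i) *Let $M\ge2$ be given. Suppose that (1.1) has an optimal solution with entries at most $M$, and optimal multipliers $\bar p_n\lambda_n$ with $\|\lambda_n\|_\infty\le M-1$. With probability at least $1-\varepsilon$, the method finds $x\ge0$ with $\operatorname{viol}(x)\le\varepsilon$ and cost at most $\varepsilon$ above the optimum. Every arc carries at most $(d\log(N\alpha M/\varepsilon))^{O(\log\log N)}$ bits.*

(ii) *Suppose only that (1.1) is not unbounded, and allow real numbers in messages. Repeated runs, followed by elimination on the tree, almost surely stop in finite time with an exact solution or a certificate of inconsistency.*

*Proof.* (i) Let $h_n$ be the minimum of

$$\bar p_n\big(\langle c_n,x_n\rangle+M\|D_nx_{\pi(n)}+H_nx_n-b_n\|_1\big)$$

over $0\le x_n\le M$, with the incoming and outgoing states fixed. After the states are mapped to $[-1,1]$, this function is convex and $\alpha M^2$-Lipschitz. Theorem 1, with accuracy $\varepsilon/(\alpha M^2)$, gives a policy with

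$$\operatorname{cost}(x)+M\operatorname{viol}(x)\le\mathrm{opt}+\varepsilon.$$

By duality, $\operatorname{cost}(x)\ge\mathrm{opt}-(M-1)\operatorname{viol}(x)$. Both assertions follow.

(ii) Exactly one of two linear systems with sign constraints is solvable: the optimality conditions of (1.1), or its Farkas alternative.

Replace each node having many successors by a binary tree, simulated by that node. Attach to each arc a copy of the state, a partial sum of its prices, and a partial sum of objective terms. Each equation of either system then involves only the variables of one vertex and its arcs. Minimizing the $1$-norm of the residual under the sign constraints, with the arc variables bounded by $2^l$, is a problem of the form (2.1) with states of dimension $O(d)$.

For $l=1,2,\dots$ apply Theorem 1 to both systems with accuracy $2^{-l}$. After each run, use the following standard purification.

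1. Fix at zero the sign-constrained variables which currently vanish.
2. Solve the equations without the other sign constraints, by elimination up and down the tree. If they are inconsistent, abandon this attempt.
3. Move toward that solution as far as the signs permit. Stop if it is reached, and otherwise repeat.

The residual never increases, and each repetition fixes another variable. Thus every attempt is finite, and any solution reached is exact.

There are finitely many sets of fixed variables. For each set which makes the equations inconsistent, the least possible residual is positive. Let $\varepsilon_0$ be the smallest of these numbers, or $1$ if there are none. An attempt starting with residual below $\varepsilon_0$ cannot be abandoned. For the solvable system and all large $l$, a run supplies such a point with probability at least $1/2$, independently of earlier runs. The process therefore stops almost surely. ∎

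## 6 Conclusions

The result goes beyond the finite convergence theorem of [19] in two respects.

- It bounds the traffic on every arc needed for an $\varepsilon$-solution. The bound is quasi-polynomial in $d$, $\log N$ and $\log(1/\varepsilon)$, for every shape of the tree and all finite delays.
- It applies to arbitrary convex Lipschitz node costs on bounded states. For linear programs, exact termination and detection of inconsistency are retained almost surely.

The method of [19] is deterministic and keeps its subproblems small. The present method has neither property, and its exponents are too large for practical use. The traffic bound does not cover the exact procedure of Theorem 2(ii). It remains open whether the exponent $O(\log\log N)$ can be replaced by a constant.
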